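# A Gap Theorem for Distance Estimation in Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andoni and Krauthgamer showed that estimating distances within a factor $1+\varepsilon$ takes roughly $\log\frac1\varepsilon$ bits of one-way communication in $\mathbb R^3$, and roughly $\frac1\varepsilon$ bits in a tree. Among spaces that look the same from every point, we ask: **"Is there anything between $\mathbb R^3$ and a tree?"**

We show that the answer is no for word metrics of infinite finitely generated groups, when Bob holds the distance threshold and Alice knows it up to a factor of 2. Virtually nilpotent groups have complexity $\Theta(\log\frac1\varepsilon)$. Every other group, including every group of intermediate growth, requires $\Omega(\frac1\varepsilon)$ bits, and free groups attain this bound.

When both players know the threshold, we prove the same dichotomy for groups that are linear, elementary amenable, non-amenable, torsion or simple.

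## 1 Introduction

In the problem $\mathrm{DE}_{\mathcal M,r,1+\varepsilon}$, Alice holds a point $x$ of a metric space $\mathcal M$ and Bob holds a point $y$. They must distinguish $d(x,y)\le r$ from $d(x,y)>(1+\varepsilon)r$. Andoni and Krauthgamer [AK08] found that the one-way complexity is $\tilde\Theta(\log\frac1\varepsilon)$ for a fixed-dimensional grid and $\tilde\Theta(\frac1\varepsilon)$ for a tree.

Intermediate rates are easy to manufacture in arbitrary metrics. For example, for each $k$ encode an indexing problem on $\lceil 2^{k/2}\rceil$ bits with the two distances $1$ and $1+2^{-k}$. The union of these spaces, placed at mutual distance 2, has complexity $\Theta(\varepsilon^{-1/2})$. Grids and regular trees, however, are Cayley graphs, which suggests the following.

**Question:** *Can a word metric be harder than every grid and yet easier than a tree?*

**Thresholds.** A message that approximates a distance lets Bob compare it with a threshold of his choice. Accordingly, let $\mathrm{DE}^*_{\mathcal M,r,\varepsilon}$ be the problem in which Bob also receives $t\in[r/2,r]$ and must distinguish $d(x,y)\le t$ from $d(x,y)>t+\varepsilon r$. The case $t=r$ is $\mathrm{DE}$. The starred problem is essentially the guarantee that [AK08, Proposition B.2] asks of each factor of a sum-product.

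We write $s_G(\varepsilon)\le s^*_G(\varepsilon)$ for the one-way complexities of the two problems in a group $G$, maximized over $r$.

**The Role of Growth.** Groups of intermediate growth are the natural candidates for an intermediate rate. For $r<1/\varepsilon$, Alice can hash $x$ to $\log|B(r)|+O(1)$ bits, where $B(r)$ is a ball of radius $r$. In Grigorchuk's group this is $O(\varepsilon^{-\alpha})$ with $\alpha<1$ [Gri84]. So a lower bound of $\Omega(1/\varepsilon)$ cannot come from counting points at this radius.

### 1.1 Our Results

For $\mathrm{DE}^*$ we answer the question for every infinite finitely generated group and every finite generating set. The complexity is $\Theta(\log\frac1\varepsilon)$ if the group is virtually nilpotent (Section 3), and $\Omega(\frac1\varepsilon)$ otherwise (Section 2). Thus protocols of size $o(1/\varepsilon)$ single out the same groups as polynomial growth does in Gromov's theorem [Gro81].

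For $\mathrm{DE}$ we prove the $\Omega(\frac1\varepsilon)$ bound for several large classes of groups (Section 4). The general case of $\mathrm{DE}$ remains open (Appendix A).

| | Space | Problem | One-way complexity |
|---|---|---|---|
| here | infinite virtually nilpotent group | both | $\Theta(\log\frac1\varepsilon)$ |
| | every other infinite group | $\mathrm{DE}^*$ | $\Omega(\frac1\varepsilon)$ |
| | non-abelian free group, free basis | both | $\Theta(\frac1\varepsilon)$ |
| | not virtually nilpotent, and linear, elementary amenable, non-amenable, torsion or simple | $\mathrm{DE}$ | $\Omega(\frac1\varepsilon)$ |
| [AK08] | $\mathbb R^k$ for fixed $k$ | $\mathrm{DE}$ | $\tilde\Theta(\log\frac1\varepsilon)$ |
| | trees | $\mathrm{DE}$ | $\tilde\Theta(\frac1\varepsilon)$ |

Table 1: Bounds as $\varepsilon\to0$. Groups are finitely generated, and constants may depend on the group and its generators.

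### 1.2 Related Work

**Distance sketches.** Small sketches have been characterized for norms, with constant approximation [AKR18], and for monotone graph classes, with bounded distances [EHK22]. Harms [Har20] decides distance at most $k$ in trees with $O(k)$ bits. We know of no earlier classification of word metrics by their dependence on $\varepsilon$. A similar dichotomy holds for the streaming word problem in linear groups [LLTX22].

**Følner pairs.** Erschler and Mitrofanov [EM25] show that infinite amenable groups of finite Assouad–Nagata dimension have controlled Følner pairs, and hence virtually surject onto $\mathbb Z$. They point out that the kernel is hard to control. We obtain such pairs from a protocol, and we handle the kernel by an argument that does not depend on how distorted it is.

**Borrowed tools.** Littlestone dimension bounds one-way communication from below by Feldman and Xiao [FX15]. The conditioning step in Section 2.3 follows Malliaris and Shelah [MS14]. Our variance bound adapts the tensor-square argument of Ozawa [Oza18] and Erschler and Ozawa [EO18]. The passage from sets to subspaces and leading terms in Appendix B is in the spirit of [Gro08].

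### 1.3 Preliminaries

Protocols use public coins and succeed with probability $2/3$. In *augmented indexing*, Alice holds $v\in\{0,1\}^m$, while Bob holds $i$ and $v_1,\dots,v_{i-1}$ and must output $v_i$. By the chain rule and Fano's inequality, success probability $p>1/2$ requires $(1-H(p))m$ bits [MNSW98]. For $p=2/3$ this is at least $m/13$. Greater-Than on $\{1,\dots,n\}$ requires $\Omega(\log n)$ one-way bits [MNSW98].

Throughout, $G$ has a finite symmetric generating set $S$ and the left-invariant metric $d(x,y)=|x^{-1}y|$. Closed balls are $B(y,t)$, and $B(t)=B(e,t)$. Measures are finitely supported probability measures.

A group is *virtually indicable* if some finite-index subgroup surjects onto $\mathbb Z$. We say that $G$ has *controlled Følner pairs* if there are constants $C$ and $N\in\mathbb N$ such that, for every integer $L\ge1$, some nonempty $Y\subseteq B(NL)$ satisfies $|YB(L)|\le C|Y|$.

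## 2 Groups with Large Communication Complexity

**Theorem 2.1.** *If $G$ is finitely generated and not virtually nilpotent, then $s^*_G(\varepsilon)=\Omega(1/\varepsilon)$ as $\varepsilon\to0$.*

The proof combines four statements.

**Proposition 2.2.** *If $G$ has exponential growth, then $s^*_G(\varepsilon)=\Omega(1/\varepsilon)$.*

**Proposition 2.3.** *If $s^*_G(\varepsilon)\le\frac1{100\varepsilon}$ for a single $\varepsilon\le\frac1{20}$, then $G$ has controlled Følner pairs.*

**Proposition 2.4.** *Suppose $G$ has subexponential growth and controlled Følner pairs, and is not virtually nilpotent. Then some infinite finitely generated subgroup of $G$ is not virtually indicable.*

**Proposition 2.5.** *If $G$ is amenable and some infinite finitely generated subgroup of $G$ is not virtually indicable, then $s^*_G(\varepsilon)\ge\frac1{13}\lfloor\frac1{8\varepsilon}\rfloor$.*

*Proof of Theorem 2.1.* By Proposition 2.2 we may assume that $G$ has subexponential growth, so it is amenable. If $s^*_G(\varepsilon)>\frac1{100\varepsilon}$ for all $\varepsilon\le\frac1{20}$, we are done. Otherwise apply Propositions 2.3, 2.4 and 2.5 in turn. $\square$

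Proposition 2.4 involves no communication, and its proof is in Appendix B.

### 2.1 Littlestone Dimension and Rich Measures

Fix $r$ and $\varepsilon$, and put $\gamma=\varepsilon r$. A *test* is a pair $(y,t)$ with $y\in G$ and $t\in[r/2,r]$. It cuts from a set $A$ a *near part* $A\cap B(y,t)$ and a *far part* $A\setminus B(y,t+\gamma)$.

Declare $\operatorname{ldim}(A)\ge0$ if $A$ is nonempty, and $\operatorname{ldim}(A)\ge k+1$ if for some test both parts have $\operatorname{ldim}\ge k$. This is Littlestone dimension with a margin. It is monotone in $A$ and invariant under left translation.

If $\operatorname{ldim}(G)\ge k$, the definition gives a complete binary tree of tests of depth $k$, with a consistent point at each leaf. In augmented indexing, Alice's string selects a leaf and Bob's prefix selects a test. Hence, for every $r$,
$$\operatorname{ldim}(G)\le 13\,s^*_G(\varepsilon).\tag{1}$$

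Call a measure $\mu$ *$(k,\theta)$-rich* if $\mu(A)>\theta$ implies $\operatorname{ldim}(A)\ge k$. Every measure is $(0,0)$-rich. Conditioning a $(k,\theta)$-rich measure on a set of mass $p$ gives a $(k,\theta/p)$-rich one.

**Lemma 2.6.** *Let $\mu$ be $(k,\theta)$-rich, and let $\nu$ be a mixture of left translates of $\mu$. Let $t\in[r/2,r]$. Suppose that $\mu(B(z,t))\ge1-\eta$ for some $z$, while $\nu(B(y,t+\gamma))\le\eta$ for all $y$. Then $\nu$ is $(k+1,\theta+\eta)$-rich.*

*Proof.* Let $\nu(A)>\theta+\eta$. Some translate $g\mu$ also gives $A$ mass above $\theta+\eta$. Apply the test $(gz,t)$. The near part has $g\mu$-mass above $\theta$. The far part has $\nu$-mass above $\theta$, and hence mass above $\theta$ under some translate of $\mu$. So both parts have $\operatorname{ldim}\ge k$. $\square$

### 2.2 Exponential Growth

*Proof of Proposition 2.2.* Let $r$ be the largest even integer below $1/\varepsilon$. Then $\gamma<1$, so a test with an integer threshold partitions a set. Let $\lambda>1$ be the growth rate. Sphere sizes are submultiplicative, so the sphere of radius $r$ has at least $\lambda^r$ points.

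We locate an unknown point $x$ of this sphere by walking towards it from $y_0=e$. Given $y_i$ with $d(x,y_i)=r-i$, test its neighbors in order with threshold $r-i-1$. Let $y_{i+1}$ be the first neighbor for which $x$ is near, and stop at $y_{r/2}$.

This is a decision tree of depth $q\le|S|r/2$. The points reaching any one leaf lie in a ball of radius $r/2$. For large $r$, there are therefore at least $\lambda^r/|B(r/2)|\ge\lambda^{r/3}$ nonempty leaves.

Suppose $\operatorname{ldim}(G)=D<\infty$. At each node, one of the two parts has smaller dimension than the whole. By induction, there are at most $\sum_{i\le D}\binom qi$ nonempty leaves. Thus $D=\Omega(r)$, and (1) applies. $\square$

### 2.3 From Protocols to Følner Pairs

*Proof of Proposition 2.3.* Let $D=\lfloor13s_G^*(\varepsilon)\rfloor$, so that $(3D+2)\varepsilon\le\frac12$. Put $\theta_{D+1}=\frac12$, and for $k=D,\dots,0$ put
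$$\eta_k=\theta_{k+1}/6,\qquad\theta_k=\eta_k^{D+1}.$$
Let $C=1/\eta_0$. Given $L$, take $r=L/\varepsilon$, so that $\gamma=L$. Suppose for contradiction that $|YB(L)|>C|Y|$ for every nonempty $Y\subseteq B(2r)$.

Let $t_k=r/2+3k\gamma$, and note that $t_D+2\gamma\le r$. For $k=0,\dots,D+1$ we construct a $(k,\theta_k)$-rich measure supported in $B(t_k)$. The last one contradicts (1). For $k=0$ use a point mass. Now let $\mu$ be the measure for some $k\le D$, and write $\eta=\eta_k$.

**Step 1.** While some test cuts the support of $\mu$ into two parts that both have mass above $\eta$, condition on a part of smaller dimension. By (1) this happens at most $D$ times. The resulting measure, still called $\mu$, is $(k,\eta)$-rich, and every test has a part of mass at most $\eta$.

**Step 2.** Define
$$Y=\{y:\mu(B(y,t_k+\gamma))>\eta\},\qquad Y'=YB(L).$$
Then $e\in Y\subseteq B(2r)$, so $|Y|<\eta|Y'|$. Each $y\in Y'$ satisfies $\mu(B(y,t_k+2\gamma))>\eta$, and hence $\mu(B(y,t_{k+1}))\ge1-\eta$ by Step 1.

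Let $\nu$ be the average of the translates $y^{-1}\mu$ over $y\in Y'$. Then $\nu(B(t_{k+1}))\ge1-\eta\ge\frac12$. Moreover, for every $z$,
$$\nu(B(z,t_k+\gamma))=\frac1{|Y'|}\sum_{y\in Y'}\mu(B(yz,t_k+\gamma))\le\eta+\frac{|Y|}{|Y'|}\le2\eta .$$
By Lemma 2.6 with $t=t_k$, the measure $\nu$ is $(k+1,3\eta)$-rich. Conditioned on $B(t_{k+1})$, it is $(k+1,\theta_{k+1})$-rich. $\square$

### 2.4 Random Walks on a Subgroup

Let $G$ be amenable, and let $H\le G$ be infinite, finitely generated and not virtually indicable. Fix a symmetric measure $\mu$ whose support generates $H$, with $\mu(e)\ge\frac12$. Let $\delta$ be the largest $G$-length of an element of its support. Write $X_n=g_1\cdots g_n$ for the random walk, and $g$ for an independent step. For an orthogonal representation $\pi$ of $H$, put $P=\mathbb E\,\pi(g)$, so that $0\le P\le1$.

We show that any protocol forces the distance from $X_n$ to each fixed point to concentrate.

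**Lemma 2.7.** *For every $\eta>0$ there is $k$ such that, for all $\pi$, all $n$ and all unit vectors $\xi,\zeta$,*
$$\operatorname{Var}\langle\pi(X_n)P^k\xi,\zeta\rangle\le3\eta .$$

*Proof.* Define
$$\mathcal E(v)=\mathbb E\|\pi(g)v-v\|^2=2\langle(1-P)v,v\rangle,\qquad V_j(v)=\sup_{\|\zeta\|\le1}\mathbb E\langle\pi(X_j)(\pi(g)-P)v,\zeta\rangle^2 .$$
Conditioning on the first step gives $V_{j+1}\le V_j$, and $V_0\le\mathcal E$. We claim that there is an integer $a$ such that, for all $\pi$ and $v$,
$$V_a(v)\le\eta\,\mathcal E(v)+a\|v-Pv\|^2.\tag{2}$$

Otherwise, for each $a$ choose a counterexample $(\pi_a,v_a)$ with $\mathcal E(v_a)=1$. Then $\|v_a-Pv_a\|^2\le1/a$, and $V_j(v_a)>\eta$ for all $j\le a$. Take an ultralimit of the cocycles $h\mapsto\pi_a(h)v_a-v_a$, which are bounded in $a$ for each $h$. We obtain a representation $\pi$ and a map $b$ with
$$b(hh')=b(h)+\pi(h)b(h'),\qquad\mathbb E\,b(g)=0 .$$
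In addition, for every $j$, some $\zeta$ of norm at most 1 satisfies $\mathbb E\langle\pi(X_j)b(g),\zeta\rangle^2\ge\eta$.

Put $\Sigma=\mathbb E\,b(g)\otimes b(g)$ and $T=\mathbb E\,\pi(g)\otimes\pi(g)$. Then $0\le T\le1$ and $\|T^j\Sigma\|\ge\eta$ for all $j$. So $T^j\Sigma$ converges in norm to a nonzero invariant vector $\Sigma_\infty$. We view it as a positive Hilbert–Schmidt operator commuting with $\pi$.

Let $\Pi$ project onto the eigenspace of a positive eigenvalue of $\Sigma_\infty$. This space is finite-dimensional and invariant, and
$$\mathbb E\|\Pi b(g)\|^2=\langle\Sigma,\Pi\rangle=\langle\Sigma_\infty,\Pi\rangle>0 .$$
Since $\Pi b(X_n)$ is a martingale, $\mathbb E\|\Pi b(X_n)\|^2=n\,\mathbb E\|\Pi b(g)\|^2$. Thus $H$ acts isometrically on a Euclidean space with an unbounded orbit. Its image is an infinite, finitely generated, amenable linear group. Such a group is virtually solvable [Tit72], and hence virtually indicable. This contradiction proves (2).

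Now write $\xi_j=P^j\xi$. The martingale $\pi(X_i)\xi_{k+n-i}$ has increments $\pi(X_{i-1})(\pi(g_i)-P)\xi_{k+n-i}$. So the variance in question is at most $\sum_{i=1}^nV_{i-1}(\xi_{k+n-i})$. By the spectral theorem,
$$\mathcal E(\xi_j)\le\tfrac1k\ \ (j\ge k),\qquad\sum_{j\ge k}\mathcal E(\xi_j)\le2,\qquad\sum_{j\ge k}\|\xi_j-P\xi_j\|^2\le\tfrac1k .$$
Bound the terms with $i\le a$ by $\mathcal E$, and the others by (2). The total is at most $2\eta+2a/k$, so $k\ge2a/\eta$ suffices. $\square$

**Lemma 2.8.** *For all $s$ and $\theta>0$ there is $\kappa$ with the following property. If an $s$-bit one-way protocol distinguishes $d(x,y)\le t$ from $d(x,y)>t'$ in $G$, then for all $n$ and $y$,*
$$\min\big\{\Pr[d(X_n,y)\le t-\kappa],\ \Pr[d(X_n,y)>t'+\kappa]\big\}\le\theta .$$

Note that $\kappa$ does not depend on $t$ or $t'$.

*Proof.* Let $\Omega$ be the space of public coins. The acceptance probability equals $\langle u_x,v_y\rangle$ in $L_2(\Omega\times\{0,1\}^s)$, where $u_x$ indicates Alice's message and $v_y$ indicates the messages that Bob accepts. Here $\|u_x\|=1$ and $\|v_y\|^2\le2^s$.

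Fix a right-invariant mean on $G$. Give bounded maps $F:G\to L_2$ the semi-inner product $\operatorname{mean}_z\langle F(z),F'(z)\rangle$, and pass to the associated Hilbert space. Then $(\pi(x)F)(z)=F(zx)$ is an orthogonal representation. With $\xi(z)=u_z$ and $\zeta(z)=v_z$,
$$\langle\pi(x)\xi,\pi(y)\zeta\rangle=\operatorname{mean}_z\langle u_{zx},v_{zy}\rangle .$$
By left-invariance of $d$, this is at least $\frac23$ when $d(x,y)\le t$, and at most $\frac13$ when $d(x,y)>t'$.

Choose $k$ by Lemma 2.7, with $3\eta2^s<\theta/36$, and put $\kappa=k\delta$. The variable $Z=\langle\pi(X_n)P^k\xi,\pi(y)\zeta\rangle$ averages the expression above over points $x$ within $\kappa$ of $X_n$. So $Z\ge\frac23$ on the first event of the lemma, and $Z\le\frac13$ on the second. If both had probability above $\theta$, then $\operatorname{Var}Z\ge\theta/36$, contrary to the choice of $k$. $\square$

*Proof of Proposition 2.5.* Assume that $s=s_G^*(\varepsilon)$ is finite and that $m=\lfloor\frac1{8\varepsilon}\rfloor\ge1$. Let $\theta=\frac1{m+1}$, take $\kappa$ from Lemma 2.8, and choose $r$ so large that $\gamma\ge\max\{2\kappa,\delta\}$.

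For $0\le i\le m$ let $t_i=r/2+4i\gamma\le r$. Let $n_i$ be the last time at which some ball of radius $t_i$ contains the walk with probability above $\theta$. It exists because $H$ is infinite, so that $\max_x\Pr[X_n=x]\to0$. Let $\mu_i$ be the law of $X_{n_i}$. For $i<m$ we have three facts.

- Since $n_i\le n_{i+1}$, the measure $\mu_{i+1}$ is a mixture of left translates of $\mu_i$.
- Some ball of radius $t_i+2\gamma$ has $\mu_i$-mass at least $1-\theta$. This is Lemma 2.8 with $t=t_i+\kappa$ and $t'=t+\gamma$.
- Every ball of radius $t_i+3\gamma$ has $\mu_{i+1}$-mass at most $\theta$. Otherwise the concentric ball of radius $t_{i+1}$ would have mass above $\theta$ at time $n_{i+1}+1$.

By Lemma 2.6 and induction, $\mu_i$ is $(i,i\theta)$-rich. Since $m\theta<1$, we get $\operatorname{ldim}(G)\ge m$, and (1) applies. $\square$

## 3 Groups with Very Efficient Protocols

Both sides of the gap are attained.

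**Theorem 3.1.** *If $G$ is infinite and virtually nilpotent, then $s_G(\varepsilon)$ and $s_G^*(\varepsilon)$ are $\Theta(\log\frac1\varepsilon)$. The upper bound is achieved by a sketching protocol.*

**Theorem 3.2.** *A free group with a free basis has $s^*_G(\varepsilon)=O(1/\varepsilon)$.*

*Proof of Theorem 3.1.* **Sketching protocol.** We have $|B(t)|=\Theta((1+t)^k)$ for some $k$ [Bas72]. So for a large constant $K$, some $R\in\{2r,4r,\dots,2Kr\}$ satisfies $|B(R-r)|\ge0.9|B(R+r)|$. By a volume argument, $B(R)$ has an $\frac{\varepsilon r}8$-net of size $O(\varepsilon^{-k})$.

The public coins assign independent uniform priorities in $[0,1]$ to the elements of $G$. Alice finds the element $z_x$ of lowest priority in $B(x,R)$. She sends a constant-size hash of $z_x$ and the net point nearest to $z_x^{-1}x$. Bob does the same, and also sends $t$ to within $\varepsilon r/8$. The referee rejects if the hashes differ. Otherwise he accepts when the net points are within $\varepsilon r/2$ plus the reported threshold of each other.

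If $z_x=z_y$, the distance between the net points is $d(x,y)\pm\varepsilon r/4$, so the answer is correct. If $d(x,y)\le r$, then $z_x=z_y$ with probability at least $|B(R-r)|/|B(R+r)|\ge0.9$. A far pair with $z_x\ne z_y$ is accepted only on a hash collision.

**Lower bound.** Let $r=\lceil1/\varepsilon\rceil-1$, and identify a geodesic segment in $G$ with $\{-r,\dots,r\}$. Given $a,b\in\{1,\dots,r\}$, the points $a$ and $b-r$ are within distance $r$ exactly when $a\le b$. Since $\varepsilon r<1$, a protocol for $\mathrm{DE}$ solves Greater-Than. $\square$

*Proof of Theorem 3.2.* We hash ancestors, as in [AK08, Har20]. Fix an end of the Cayley tree, so that each vertex has a parent and an integer depth. Let $w=1+\lfloor\varepsilon r/6\rfloor$. The vertices of depth divisible by $w$ form a coarser tree, and each player moves to the nearest ancestor in it. Their distance $d'$ in that tree satisfies
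$$d(x,y)-2(w-1)\le wd'\le d(x,y)+4(w-1).$$
It thus suffices to decide whether $d'\le k$, where $k=\lfloor(t+4(w-1))/w\rfloor$. Bob knows $k$, and $k\le K:=\lceil6/\varepsilon\rceil+4$.

Working in the coarser tree, Alice sends her depth modulo $2K+1$ and two-bit hashes of her ancestors number $0,\dots,K$. Bob computes the depth difference $\Delta\in[-K,K]$ consistent with her message. He finds $i,j\ge0$ with $i-j=\Delta$ and $i+j\in\{k-1,k\}$, rejecting if there are none. He then compares the hash of her $i$th ancestor with that of his $j$th. These ancestors coincide if $d'\le k$, and differ otherwise. $\square$

## 4 Thresholds Known to Both Players

**Theorem 4.1.** *We have $s_G(\varepsilon)=\Omega(1/\varepsilon)$ as $\varepsilon\to0$ in each of the following cases:*

*(a) $G$ is non-amenable, or contains a free semigroup on two generators;*

*(b) $G$ is infinite and not virtually indicable;*

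*(c) $G=G'\times\mathbb Z$ with the sum-product metric, where $G'$ is not virtually nilpotent.*

A finitely generated linear or elementary amenable group is virtually nilpotent or falls under (a) [Tit72, Cho80]. Infinite torsion groups and infinite simple groups fall under (b). Together with Theorem 3.1, this gives the dichotomy for the classes in Table 1. We prove (a) in Appendix C.

*Proof of (c).* For $r<1$, the problem $\mathrm{DE}^*$ is solved by an equality test. For $r\ge1$, the players use the points $(x,0)$ and $(y,\lfloor r\rfloor-\lfloor t\rfloor)$ with the fixed threshold $\lfloor r\rfloor$. Hence $s^*_{G'}(\varepsilon)\le s_G(\varepsilon)+O(1)$, and Theorem 2.1 applies. $\square$

*Proof of (b).* By (a) we may assume that $G$ is amenable. Assume also that $\varepsilon\le\frac1{20}$ and $s_G(\varepsilon)<\infty$. Use the walk of Section 2.4 with $H=G$, and let $M(n)$ be a median of $|X_n|$.

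An infinite amenable group has a nonzero cocycle $b$ with $\mathbb E\,b(g)=0$ (Mok, Korevaar–Schoen, Shalom; see [EO18]). As in the proof of Lemma 2.7, it has no nonzero finite-dimensional summand. For such a cocycle, $\|b(X_n)\|^2/n$ tends in probability to a positive constant [EO18, Theorem A]. Since $\|b(x)\|=O(|x|)$, we get $M(n)=\Omega(\sqrt n)$.

Apply Lemma 2.8 with $\theta=0.1$ and $t'=(1+\varepsilon)t$, once with $t=M(n)+\kappa$ and once with $t=M(n)/(1+2\varepsilon)+\kappa$. For large $n$, each of the events
$$|X_n|\le(1+2\varepsilon)M(n),\qquad|X_n|>M(n)/(1+2\varepsilon)$$
has probability at least $0.9$.

Let $m=\lfloor\frac1{10\varepsilon}\rfloor$, so that $(1+2\varepsilon)^6<1+2/m$. Iterate the map $n\mapsto n+2\lfloor n/m\rfloor$, starting from $n=m$. Because $M(n)=\Omega(\sqrt n)$, there are arbitrarily large $n$ with
$$M(n+2j)\ge(1+2\varepsilon)^3M(n),\qquad j=\lfloor n/m\rfloor .$$
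Take $r=(1+2\varepsilon)M(n)$. Then $|X_n|\le r$ and $|X_{n+2j}|>(1+\varepsilon)r$ each hold with probability at least $0.9$.

We reduce from augmented indexing on $m$ bits. The players draw public independent elements $g_{i,0},g_{i,1}\sim\mu^{*j}$ for $i\le m$. Bob, who holds $i$, also draws $h\sim\mu^{*(n-(m-i)j)}$. They use
$$x=g_{1,v_1}\cdots g_{m,v_m},\qquad y=g_{1,v_1}\cdots g_{i-1,v_{i-1}}\,g_{i,0}\,h^{-1}.$$
Then $y^{-1}x$ is distributed as $X_n$ if $v_i=0$, and as $X_{n+2j}$ if $v_i=1$. Bob recovers $v_i$ with probability at least $0.6$, so $s_G(\varepsilon)=\Omega(m)$. $\square$

## A Open Problems and Discussion

1. *Does Theorem 2.1 hold for $\mathrm{DE}$ in every group?* By Theorem 4.1, a counterexample would be amenable and virtually indicable, and would contain no free semigroup on two generators.

2. *Does the gap extend to all homogeneous geodesic spaces, with "doubling" in place of "virtually nilpotent"?* Propositions 2.2 and 2.4 rely on discreteness, so a different argument would be needed.

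## B Proofs from Section 2

*Proof of Proposition 2.4.* Let $C,N$ be the constants of the Følner pairs. Suppose that every infinite finitely generated subgroup of $G$ is virtually indicable. We show that $G$ has exponential growth, a contradiction. Write $\Gamma_j$ for the terms of the lower central series.

**Step 1: moving the pairs.** Let $\varphi$ be a homomorphism defined on a subgroup $G_0$, and let $P_L=\varphi(G_0\cap B(L))$. We claim that some nonempty set $A$ satisfies
$$A\subseteq P_{2NL},\qquad|AP_L|\le C|A|.\tag{3}$$
Right multiplication by $T=G_0\cap B(L)$ preserves the left cosets of $G_0$. So split $Y$ along these cosets, choose a piece with the smallest expansion, and translate it on the left to contain $e$. This gives $Y_0\subseteq G_0\cap B(2NL)$ with $|Y_0T|\le C|Y_0|$.

Let $A_k$ and $A_k'$ consist of the elements with at least $k$ preimages in $Y_0$ and in $Y_0T$, respectively. Then $A_kP_L\subseteq A'_k$, while $\sum_k|A_k|=|Y_0|$ and $\sum_k|A_k'|=|Y_0T|$. Some nonempty $A_k$ therefore satisfies (3).

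**Step 2: finite-index subgroups have bounded first Betti number.** Let $G_0$ have finite index, and let $\varphi$ map it onto $\mathbb Z^b$. Cut a geodesic of length at most $4NL$ into $8N$ nearly equal pieces, and move the cut points a bounded distance into $G_0$. For large $L$, this shows that $P_{4NL}$ lies in the $8N$-fold sumset of $P_L$.

Plünnecke's inequality [TV06] states that if $|A+P|\le C|A|$, then the $k$-fold sumset of $P$ has size at most $C^k|A|$. With (3), it gives $|P_{4NL}|\le C^{8N}|P_{2NL}|$ for all large $L$. Since $|P_L|=\Omega(L^b)$, we get $b\le8N\log_2C$.

From now on, fix a finite-index subgroup $G_0$ with maximal first Betti number.

**Step 3: all lower central factors of $G_0$ are infinite.** We use two facts about finitely generated groups of subexponential growth. Their commutator subgroups are finitely generated [Ros76]. If they are virtually polycyclic, then they are virtually nilpotent [Wol68].

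We construct finitely generated normal subgroups $H_i$ of $G$, starting with $H_0=G$, such that $G/H_i$ is virtually polycyclic of Hirsch length at least $i$. The group $H_i$ is infinite, since $G$ is not virtually nilpotent. By assumption, it has a finite-index subgroup $K$ with infinite abelianization, and we may take $K$ characteristic. Put $H_{i+1}=[K,K]$.

The image $Q$ of $G_0$ in $G/H_i$ has a normal, torsion-free nilpotent subgroup $Q_1$ of finite index. Let $G_1$ be its preimage in $G_0$. The surjection $H_1(G_1;\mathbb R)\to H_1(G_0;\mathbb R)$ is an isomorphism by maximality. Hence $G_0$ acts trivially on $H_1(G_1;\mathbb R)$ by conjugation.

It follows that $Q$ acts trivially on $H_1(Q_1;\mathbb R)$. It then acts trivially on each $(\Gamma_jQ_1/\Gamma_{j+1}Q_1)\otimes\mathbb R$, which is a quotient of a tensor power of that space. The isolators of the subgroups $\Gamma_jQ_1$ in $Q_1$ form a series with torsion-free factors, and this series is therefore central in $Q$.

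So some term of the upper central series of $Q$ has finite index. By Baer's theorem [Rob96, 14.5.1], some $\Gamma_jQ$ is finite. Thus $G_0$ has nilpotent quotients of unbounded Hirsch length. A finite lower central factor would force all later factors to be finite, so every factor of $G_0$ is infinite.

**Step 4: counting.** Given $n$, let $Q$ be the quotient of $G_0/\Gamma_{n+1}G_0$ by its torsion subgroup. Its Hirsch length $h$ is at least $n$. Choose an integer $c$ such that $B(c)$ contains a generating set of $G_0$. Apply (3) to the map $G_0\to Q$ with $L=cn$.

Let $I$ be the augmentation ideal of $\mathbb R[Q]$. Then $\bigcap_jI^j=0$ [Jen55]. The graded ring $\bigoplus_jI^j/I^{j+1}$ is the enveloping algebra of the Lie algebra $\bigoplus_j(\Gamma_jQ/\Gamma_{j+1}Q)\otimes\mathbb R$ [Qui68]. Choose a homogeneous basis $x_1,\dots,x_h$ of this Lie algebra. All its elements have degree at most $n$.

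Let $W\subseteq W'$ be the associated graded spaces of the linear spans of $A$ and $AP_L$. Their dimensions are $|A|$ and $|AP_L|$. Each $x_i$ is represented by a linear combination of products $(g_1-1)\cdots(g_j-1)$, where $j\le n$ and the $g$'s are generators. Such a combination is supported on $P_L$. Hence $Wx_i\subseteq W'$.

Expand elements in the Poincaré–Birkhoff–Witt basis, and order the monomials by length and then lexicographically. Multiplying by $x_i$ adds the unit vector $e_i$ to the leading exponent. So the sets $V\subseteq V'\subseteq\mathbb Z^h$ of leading exponents of $W$ and $W'$ satisfy
$$|V|=|A|,\qquad|V'|=|AP_L|\le C|V|,\qquad V+e_i\subseteq V'\quad(1\le i\le h).$$
In particular, $V'$ spans at least $h|V|$ edges of the grid.

Let $Z$ be uniform on $V'$. An axis-parallel line with $k\ge1$ points of $V'$ carries at most $k-1\le k\log_2k$ of these edges. The chain rule for entropy gives
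$$\log_2|V'|\ \ge\ \sum_iH\big(Z_i\mid(Z_j)_{j\ne i}\big)\ \ge\ \frac{h|V|}{|V'|}\ \ge\ \frac nC .$$
Therefore $C|B(2Ncn)|\ge C|A|\ge2^{n/C}$ for every $n$, and $G$ has exponential growth. $\square$

## C Proofs from Section 4

*Proof of Theorem 4.1(a).* There are a measure $\mu$ and a constant $c>0$ with $\max_x\mu^{*n}(x)\le e^{-cn}$ for all $n$. For a free semigroup, take $\mu$ uniform on its two generators. For a non-amenable group, take $\mu$ uniform on $S$ and use Kesten's criterion. Let $\mu$ be supported in $B(\delta)$.

**Step 1: a distance profile.** We find a function $F:\mathbb Z_{\ge0}^2\to\mathbb Z$ with the following property. For every $n$ there are $L$ and $w_1,\dots,w_n\in B(\delta L)$ such that, whenever $i_1<\dots<i_{a+b}$,
$$\Big\lfloor\tfrac1L\,d\big(w_{i_1}\cdots w_{i_a},\ w_{i_{a+1}}\cdots w_{i_{a+b}}\big)\Big\rfloor=F(a,b)\ge c'b-1,\tag{4}$$
where $c'>0$ is a constant.

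Draw a long sequence of independent elements from $\mu^{*L}$, with length depending on $n$ but not on $L$. For $b\ge1$ and small $c'$, the distance in (4) is at most $c'bL$ with probability at most $|B(c'bL)|e^{-cbL}\le e^{-cL/2}$. For large $L$, some sequence avoids all these events.

The left side of (4) is an integer between $0$ and $\delta(a+b)$. By Ramsey's theorem, it depends only on $(a,b)$ along some subsequence of length $n$. A diagonal argument makes $F$ independent of $n$.

Deleting the last letter of either word changes the distance by at most $\delta L$, so $F$ is Lipschitz. By Arzelà–Ascoli, along some sequence $k\to\infty$ the functions $F(\lfloor ka\rfloor,\lfloor kb\rfloor)/k$ converge to a Lipschitz function $f$ on $[0,\infty)^2$ with $f(a,b)\ge c'b$. Below, $k$ is a large member of this sequence, and a *block* is a product of consecutive $w_i$'s.

**Step 2: we may assume that $f$ is symmetric.** Suppose $f(a,b)\ne f(b,a)$. Take successive blocks $x_1,y_1,x_2,y_2,\dots$ whose lengths alternate between $\lfloor ka\rfloor$ and $\lfloor kb\rfloor$. Then $d(x_p,y_q)/kL$ is close to $f(a,b)$ when $p\le q$, and close to $f(b,a)$ when $p>q$. This encodes Greater-Than on arbitrarily large domains with a fixed relative gap. So $s_G(\varepsilon)=\infty$ for all small $\varepsilon$.

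**Step 3: a common threshold.** The function $f$ is unbounded on every diagonal ray. Hence $\partial_af+\partial_bf>0$ on a set of positive measure. By symmetry, we may also require $\partial_af>0$. This set has a compact subset $E$ of positive measure such that, for some $\beta>0$,
$$f(a+h,b+h)\ge f(a,b)+\beta h\qquad\text{for all }(a,b)\in E,\ 0\le h\le\beta .$$

The Lipschitz map $(a,b)\mapsto(f(a,b),b)$ has positive Jacobian on $E$. By the area formula, its image has positive measure. By Fubini's theorem, there is $\rho>0$ for which
$$\Lambda=\{b:\ f(a,b)=\rho\text{ for some }a\text{ with }(a,b)\in E\}$$
has measure $\lambda>0$.

Given a small $\varepsilon$, put $h=3\varepsilon\rho/\beta$. Greedily choose $b_1>\dots>b_m$ in $\Lambda$ with gaps at least $2h$, so that $m\ge\lambda/2h=\Omega(1/\varepsilon)$. The corresponding $a_i$ satisfy
$$f(a_i,b_i)=\rho,\qquad f(a_i+h,b_i+h)\ge(1+3\varepsilon)\rho .$$

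**Step 4: the reduction.** Let $A_i=\lfloor ka_i\rfloor$, $B_i=\lfloor kb_i\rfloor$ and $J=\lfloor kh\rfloor$. For $i=1,\dots,m$ in turn, take four successive blocks $g_{i,0},\,p_i,\,g_{i,1},\,q_i$. Their lengths are $J$, $A_i$, $J$ and $B_i-B_{i+1}-J$, except that $q_m$ has length $B_m$. Given an instance of augmented indexing, the players use
$$x=\prod_{j\le m}g_{j,v_j}q_j,\qquad y=\Big(\prod_{j<i}g_{j,v_j}q_j\Big)\,g_{i,0}\,p_i .$$

The part of $x$ after $g_{i,v_i}$ has exactly $B_i$ letters. Cancel the common prefix and apply (4). We find that $\lfloor d(x,y)/L\rfloor$ equals $F(A_i,B_i)$ if $v_i=0$, and $F(A_i+J,B_i+J)$ if $v_i=1$.

Take $r=(1+\varepsilon/2)\rho kL$. For large $k$, the first case has $d(x,y)\le r$ and the second has $d(x,y)>(1+\varepsilon)r$. Hence $s_G(\varepsilon)\ge m/13=\Omega(1/\varepsilon)$. $\square$
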